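\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}^2}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Characterizing Constant Nash Equilibria of Relative Investment Games
in a Jump Diffusion Market: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the $n$-agent investment game of Lu, Hu, Yang and Zhu, in
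which stock returns have constant coefficients and carry common and individual
Brownian and Poisson noise. Their main theorems identify the constant Nash
equilibria with the solutions of an explicit system of $n$ equations, by
solving one Hamilton--Jacobi--Bellman equation for each of the exponential,
power and logarithmic utilities. We give a single short proof of all three
theorems from concavity and the independence of increments. It keeps the full
range of parameters. It allows all predictable deviations whose wealth is
bounded below by a square-integrable random variable (exponential utility) or
is positive (power and logarithmic utilities). We also recover their criteria
for uniqueness in a cube, and show that existence in that cube requires a
further hypothesis.
\end{abstract}

\section{Introduction}

Fund managers are judged against one another, and the assets they hold are
exposed to sudden shocks, some specific to one firm and some shared by the
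market. Portfolio games with both features can rarely be solved for finitely
many players. The solvable cases explain how competition affects exposure to
jumps, and they provide test problems for numerical methods. It is therefore
useful to know what makes them solvable.

In this paper we revisit one such game, due to Lu, Hu, Yang and Zhu
\cite{LHYZ}. Their main theoretical results
\cite[Theorems~2.2, 2.6 and~2.9]{LHYZ} reduce the search for constant Nash
equilibria to $n$ scalar equations, under constant absolute risk aversion
(CARA) and constant relative risk aversion (CRRA). We derive all three from one
observation. When every agent plays a constant, the marginal utility of agent
$i$ at the horizon is the exponential of an affine function of independent
Gaussian and Poisson variables. The $i$-th equation says that her stock return
has mean zero under this weight. By independence of increments, no trading
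strategy then has a positive weighted mean gain, and by concavity no deviation
is profitable.

\smallskip
\noindent\textbf{Related literature.}
The game without jumps was solved by Lacker and Zariphopoulou \cite{LZ}, from
whom we take the plan of computing best responses to constant strategies. Both
\cite{LZ} and \cite{LHYZ} make the peers' average wealth a second state
variable, solve a Hamilton--Jacobi--Bellman (HJB) equation by an ansatz, and
appeal to a verification theorem. Bank and Sedrakjan \cite{BS} also use dynamic
programming, in a richer power utility model with jump signals and positions in
compact intervals. Mean field games with jumps and approximate equilibria are
studied in \cite{BWY,JLWZ}, and a CARA version of the present game is a
numerical benchmark in \cite{GHYZ}. B\"auerle and G\"oll \cite{BG} avoid HJB
equations by hedging the peers' wealth in a market open to all agents, and
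Tanana \cite{Tanana} works in a complete market. Here each agent trades only
her own stock, so such a hedge is generally unavailable.

In method, the closest works are those of Kallsen \cite{Kallsen} and of Kallsen
and Muhle-Karbe \cite{KMK}, which treat a single investor whose returns have
independent or conditionally independent increments. Verifying optimality by
the tangent line inequality, with marginal utility as a pricing weight, is the
classical martingale method used there; see also \cite{KLSX}. The exponential
weight is an Esscher transform \cite{GS}. Neither idea is new. In
\cite[proof of Theorem~3.1]{KMK}, which covers far more general returns, the
required budget inequality is obtained from semimartingale characteristics and
a criterion for a $\sigma$-martingale to be a martingale. For the present game
we obtain it by factoring one expectation.

\smallskip
\noindent\textbf{Our contribution.}
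\begin{enumerate}
\item We prove \cite[Theorems~2.2, 2.6 and~2.9]{LHYZ} together, for the same
parameters and in the form of an equivalence (Theorem~\ref{thm.main}). No class
of admissible strategies is specified for the game in \cite{LHYZ}; we ask only
that wealth have a square-integrable lower bound (CARA) or stay positive
(CRRA). The proof involves no value function, generator, dynamic programming
principle, verification theorem or Girsanov theorem, and no equation for the
peers' average. From stochastic calculus it uses the construction of the It\^o
integral and the explicit wealth of a constant proportion strategy.

\item As a complement, we recover the uniqueness assertions of
\cite[Corollaries~2.5 and~2.8]{LHYZ}, which concern a cube $[-C,C]^n$. Their
existence assertions fail for large drifts, and we prove existence under an
additional bound on the drifts (Corollary~\ref{cor.cube} and
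Remark~\ref{rem.cube}).
\end{enumerate}

Section~\ref{sec.game} describes the game and contains the whole proof of the
main theorem. Section~\ref{sec.conclusion} concludes, and
Appendix~\ref{sec.appendix} proves the corollary.

\section{The multi-agent portfolio game}\label{sec.game}

Fix a horizon $T>0$ and a set of agents $\cI=\{1,\dots,n\}$. Let
$B,W^1,\dots,W^n$ be Brownian motions and $N^0,\dots,N^n$ Poisson processes
with intensities $\lambda_0,\dots,\lambda_n>0$, all independent. We use the
augmented filtration they generate, and write $M^k_t=N^k_t-\lambda_kt$. (A zero
intensity has the same effect as a zero jump size, which is allowed.) Agent $i$
trades a bond with zero interest and a stock with
$\dif S^i_t=S^i_{t-}\dif R^i_t$, where
\begin{equation}\label{eq.R}
 R^i_t=\mu_it+\nu_iW^i_t+\sigma_iB_t+\alpha_iM^i_t+\beta_iM^0_t .
\end{equation}
As in \cite{LHYZ}, we assume throughout that $\mu_i>0$, $\nu_i,\sigma_i\ge0$,
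$\nu_i^2+\sigma_i^2>0$ and $\alpha_i,\beta_i\in\R$, and that agent $i$ has a
competition weight $\theta_i\in(0,1)$.

A strategy is a predictable process $\pi^i$ with
$\int_0^T(\pi^i_t)^2\dif t<\infty$ a.s. It determines the amount of money $h^i$
held in the stock, as specified below, and hence the wealth
\begin{equation}\label{eq.X}
 X^i_t=x^i_0+\int_0^th^i_s\dif R^i_s .
\end{equation}
The payoff of agent $i$ is $J_i=\E[U_i(X_T)]$, where $X=(X^1,\dots,X^n)$. We
write $\cH$ for the space of predictable $h$ with
$\E\int_0^Th_t^2\dif t<\infty$.

\begin{definition}[Constant Nash equilibrium]
A vector $\pi=(\pi_1,\dots,\pi_n)$ of admissible constant strategies is a
constant Nash equilibrium if no agent $i$ can increase $J_i$ by switching alone
to another admissible strategy, constant or not.
\end{definition}

The next two subsections specify $h^i$, $U_i$ and admissibility. They also
introduce a function $\ell$, constants $c_i>0$ and $d_i$, and processes $\xi^i$
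that let us treat all utilities at once.

\subsection{CARA: Exponential utility}\label{sec.exp}

Here $h^i=\pi^i$, $x^i_0\in\R$, and for some $\delta_i>0$,
\[
 U_i(x)=-\exp\Big(-\frac1{\delta_i}\Big(x_i-\frac{\theta_i}n\sum_{k=1}^nx_k\Big)\Big).
\]
To exclude doubling strategies, we call $\pi^i$ admissible if
$\inf_{t\le T}X^i_t\ge-\zeta$ for some random variable $\zeta\in L^2$. By
Doob's inequality this includes every $\pi^i\in\cH$, which is the integrability
condition of \cite{LZ}. The set of admissible constants is $D_i=\R$, and a
constant $\pi_i$ gives $X^i=x^i_0+\pi_iR^i$. We put
\begin{equation}\label{eq.dict_exp}
 \ell(z)=z,\qquad c_i=\frac1{\delta_i}\Big(1-\frac{\theta_i}n\Big),\qquad
 d_i=\frac{\theta_i}{\delta_i},\qquad \xi^i=X^i .
\end{equation}

\subsection{CRRA: Power and logarithmic utilities}\label{sec.crra}

Here $h^i_t=\pi^i_tX^i_{t-}$, $x^i_0>0$, and $U_i$ is defined on $(0,\infty)^n$
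by
\[
 U_i(x)=\frac1{p_i}\Big(x_i\prod_{k=1}^nx_k^{-\theta_i/n}\Big)^{p_i}
 \quad\text{with }p_i\in(0,1),
 \qquad\text{or}\qquad
 U_i(x)=\log\Big(x_i\prod_{k=1}^nx_k^{-\theta_i/n}\Big).
\]
In the logarithmic case we set $p_i=0$. A strategy is admissible if $X^i>0$ on
$[0,T]$ a.s. For a constant $\pi_i$, the linear equation \eqref{eq.X} has the
familiar solution \cite[Theorem~II.37]{Protter}
\[
 X^i_t=x^i_0\,e^{\rho t+\pi_i(\nu_iW^i_t+\sigma_iB_t)}
 (1+\pi_i\alpha_i)^{N^i_t}(1+\pi_i\beta_i)^{N^0_t},
\]
with $\rho=\pi_i(\mu_i-\lambda_i\alpha_i-\lambda_0\beta_i)
-\frac12\pi_i^2(\nu_i^2+\sigma_i^2)$. The admissible constants thus form the
open interval $D_i=\{r:1+r\alpha_i>0,\ 1+r\beta_i>0\}$, which contains $0$. We
put
\begin{equation}\label{eq.dict_crra}
 \ell(z)=\log(1+z),\qquad c_i=1-p_i\Big(1-\frac{\theta_i}n\Big),\qquad
 d_i=-p_i\theta_i,\qquad \xi^i=\log X^i .
\end{equation}

\subsection{Constant Nash equilibria}\label{sec.main}

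For $\pi\in D:=D_1\times\dots\times D_n$, define
\begin{equation}\label{eq.F}
\begin{aligned}
 F_i(\pi)&:=\mu_i-c_i(\nu_i^2+\sigma_i^2)\pi_i+d_i\sigma_i\widehat{\pi\sigma}
 +\lambda_i\alpha_i\big(e^{-c_i\ell(\pi_i\alpha_i)}-1\big)
 +\lambda_0\beta_i\big(e^{w_i(\pi)}-1\big),\\
 \widehat{\pi\sigma}&:=\frac1n\sum_{k\ne i}\pi_k\sigma_k,\qquad
 w_i(\pi):=-c_i\ell(\pi_i\beta_i)+\frac{d_i}n\sum_{k\ne i}\ell(\pi_k\beta_k).
\end{aligned}
\end{equation}
With \eqref{eq.dict_exp}, the equations $F_i=0$ are the exponential system
\cite[(2.5)]{LHYZ}. With \eqref{eq.dict_crra}, the two exponentials in
\eqref{eq.F} become
\[
 (1+\pi_i\alpha_i)^{p_i(1-\theta_i/n)-1}
 \qquad\text{and}\qquad
 \frac{(1+\pi_i\beta_i)^{p_i(1-\theta_i/n)-1}}
      {\prod_{k\ne i}(1+\pi_k\beta_k)^{p_i\theta_i/n}} .
\]
This gives the power system \cite[(2.16)]{LHYZ} and, for $p_i=0$, the
logarithmic system \cite[(2.30)]{LHYZ}.

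\begin{theorem}\label{thm.main}
Consider the game with exponential, power or logarithmic utility, with the
parameters and admissible strategies above. A vector $\pi\in D$ is a constant
Nash equilibrium if and only if
\begin{equation}\label{eq.system}
 F_i(\pi)=0\qquad\text{for all }i\in\cI .
\end{equation}
In particular, when \eqref{eq.system} has exactly one solution in $D$, the game
has exactly one constant Nash equilibrium. For logarithmic utility this is
always the case.
\end{theorem}

The dynamic part of the proof is the following lemma, in which no utility
appears.

\begin{lemma}\label{lem.budget}
Let $L$ be a linear combination of $B,W^1,\dots,W^n,N^0,\dots,N^n$ in which the
coefficients $a,b,u,w$ of $W^i,B,N^i,N^0$ satisfy
\begin{equation}\label{eq.m}
 m:=\mu_i+\nu_ia+\sigma_ib+\lambda_i\alpha_i(e^u-1)+\lambda_0\beta_i(e^w-1)=0 .
\end{equation}
Let $G_t=\int_0^th_s\dif R^i_s$, where $h$ is predictable and
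$\int_0^Th_s^2\dif s<\infty$ a.s. Then $\E[e^{L_T}G_T]=0$ if $h\in\cH$, and
$-\infty<\E[e^{L_T}G_T]\le0$ if $\inf_{t\le T}G_t\ge-\zeta$ for some
$\zeta\in L^2$.
\end{lemma}

\begin{proof}
Differentiating $\E[e^{aW^i_t}]=e^{a^2t/2}$ in $a$ and
$\E[e^{uN^i_t}]=e^{\lambda_it(e^u-1)}$ in $u$ gives
\[
 \E[W^i_te^{aW^i_t}]=at\,\E[e^{aW^i_t}],\qquad
 \E[M^i_te^{uN^i_t}]=\lambda_i(e^u-1)t\,\E[e^{uN^i_t}],
\]
and likewise for $B$ and $N^0$. By independence,
$\E[e^{L_t}R^i_t]=mt\,\E[e^{L_t}]=0$ for all $t$. If $h=H\mathbf 1_{(s,t]}$
with $H$ bounded and $\mathcal F_s$-measurable, then independence and
stationarity of increments give
\[
 \E[e^{L_T}G_T]=\E[He^{L_s}]\;\E[e^{L_{t-s}}R^i_{t-s}]\;\E[e^{L_{T-t}}]=0 .
\]
Such $h$ span a dense subspace of $\cH$. The linear map
$h\mapsto\E[e^{L_T}G_T]$ is continuous on $\cH$ by the It\^o isometry and the
Cauchy--Schwarz inequality, since $e^{L_T}\in L^2$. This proves the first
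claim.

For the second, let $\tau_j=T\wedge\inf\{t:\int_0^th_s^2\dif s\ge j\}$. The
variables $e^{L_T}G_{\tau_j}$ have mean zero by the first claim, are bounded
below by $-e^{L_T}\zeta\in L^1$, and tend to $e^{L_T}G_T$ a.s. Fatou's lemma
completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Fix $i$ and constants $\pi_k\in D_k$ for $k\ne i$. We show that $F_i$, as a
function of its $i$-th argument $r\in D_i$, has exactly one zero, that this
zero is a best response among all admissible strategies, and that no other
constant is. Applied to every $i$, this gives the equivalence. It also gives
the last assertion, because for logarithmic utility $d_i=0$ and $F_i$ depends
on its $i$-th argument only.

\smallskip
\noindent\emph{Step 1: there is exactly one zero.}
The linear term $-c_i(\nu_i^2+\sigma_i^2)r$ is strictly decreasing. Up to
additive constants, the two jump terms are positive multiples of
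$\gamma e^{-c_i\ell(r\gamma)}$ with $\gamma=\alpha_i,\beta_i$, and are
nonincreasing in $r$ whatever the sign of $\gamma$. At an infinite end of $D_i$
the linear term is unbounded. At a finite end, which occurs only under CRRA,
some $1+r\gamma$ tends to $0$ and the corresponding jump term is unbounded.
Hence $F_i$ decreases continuously and strictly from $+\infty$ to $-\infty$.
Call its zero $\pi_i$.

\smallskip
\noindent\emph{Step 2: the zero is a best response.}
Let $X$ be the wealth vector of the constant profile $\pi$. By
Sections~\ref{sec.exp} and~\ref{sec.crra}, for every $k\in\cI$,
\begin{equation}\label{eq.xi}
 \xi^k_T=\text{const}+\pi_k(\nu_kW^k_T+\sigma_kB_T)
 +\ell(\pi_k\alpha_k)N^k_T+\ell(\pi_k\beta_k)N^0_T .
\end{equation}
Moreover $U_i(X_T)\in L^1$ and $h^i\in\cH$, because Gaussian and Poisson
variables have all exponential moments. For each of the three utilities,
differentiation gives
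\[
 Z:=\partial_{x_i}U_i(X_T)
 =\exp\Big(\text{const}-c_i\xi^i_T+\frac{d_i}n\sum_{k\ne i}\xi^k_T\Big).
\]
By \eqref{eq.xi}, $Z$ is a positive multiple of $e^{L_T}$, where $L$ is a
linear combination of the driving processes in which $W^i,B,N^i,N^0$ have the
coefficients
\[
 a=-c_i\pi_i\nu_i,\qquad b=-c_i\pi_i\sigma_i+d_i\widehat{\pi\sigma},\qquad
 u=-c_i\ell(\pi_i\alpha_i),\qquad w=w_i(\pi).
\]
Substituting these in \eqref{eq.m} gives $m=F_i(\pi)=0$, so
Lemma~\ref{lem.budget} applies.

Let $\widetilde X$ be the wealth vector after agent $i$ switches to any
admissible strategy. It differs from $X$ only in coordinate $i$. Since $c_i>0$,
the function $U_i$ is strictly concave in $x_i$, so
\begin{equation}\label{eq.tangent}
 U_i(\widetilde X_T)\le U_i(X_T)+Z(\widetilde X^i_T-x^i_0)-Z(X^i_T-x^i_0),
\end{equation}
with strict inequality on $\{\widetilde X^i_T\ne X^i_T\}$. By
Lemma~\ref{lem.budget} the right side is integrable,
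$\E[Z(\widetilde X^i_T-x^i_0)]\le0$, and $\E[Z(X^i_T-x^i_0)]=0$. Thus
$\E[U_i(\widetilde X_T)]$ exists in $[-\infty,\infty)$ and is at most
$\E[U_i(X_T)]$, with equality only if $\widetilde X^i_T=X^i_T$ a.s.

\smallskip
\noindent\emph{Step 3: no other constant is a best response.}
By \eqref{eq.xi}, switching to a constant $r\ne\pi_i$ changes $\xi^i_T$ by the
nondegenerate Gaussian variable $(r-\pi_i)(\nu_iW^i_T+\sigma_iB_T)$ plus an
independent variable. Hence $\widetilde X^i_T\ne X^i_T$ a.s., and $r$ is
strictly worse than $\pi_i$ by Step~2.
\end{proof}

\begin{remark}
The necessity of \eqref{eq.system} was proved by comparing constants only. The
theorem therefore holds for every class of strategies lying between the
admissible constants and our admissible class, such as $\cH$ under CARA, or the
admissible feedback strategies $\pi^i(t,X_{t-})$. Strict concavity is also the
source of uniqueness of the best response in \cite{LHYZ}, and Step~1 is a
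uniform version of the monotonicity argument given for logarithmic utility in
\cite[Appendix~C]{LHYZ}.
\end{remark}

\begin{remark}\label{rem.none}
For exponential utility the existence statement has to remain conditional. Take
$n=2$, $\delta_i=\theta_i=2/3$, $\nu_i=\alpha_i=0$, $\sigma_i=\lambda_0=1$,
$\mu_1=\beta_1=7$ and $\mu_2=\beta_2=1$, so that $c_i=d_i=1$. The inequalities
$e^z>0$ and $e^z\ge1+z$ give
\[
 F_1(\pi)>-\pi_1+\tfrac12\pi_2,\qquad F_2(\pi)\ge1+4\pi_1-2\pi_2 .
\]
Then $4F_1+F_2>1$ on $\R^2$, and there is no constant Nash equilibrium.
\end{remark}

We close with explicit conditions on a cube $Q=[-C,C]^n$, $C>0$, which are
proved in Appendix~\ref{sec.appendix}. An overline denotes a maximum over
$\cI$, and an underline a minimum. Put $\alpha_0=\max_i|\alpha_i|$ and
$\beta_0=\max_i|\beta_i|$.

\begin{corollary}\label{cor.cube}
For exponential utility let $\Gamma=e^{2C\beta_0/\underline\delta}$. For power
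utility assume $C\alpha_0<1$ and $C\beta_0<1$, and let
$\Gamma=(1-C\beta_0)^{-2}$. Set
\[
 \kappa_i:=c_i(\nu_i^2+\sigma_i^2)
 -\frac{n-1}n\,|d_i|\,\big(\sigma_i\overline\sigma+\lambda_0\beta_0^2\Gamma\big).
\]
If $\kappa_i>0$ for all $i$, then $Q$ contains at most one constant Nash
equilibrium. If $\mu_i\le C\kappa_i$ for all $i$, then it contains exactly one.
\end{corollary}

\begin{remark}\label{rem.cube}
The hypotheses of \cite[Corollaries~2.5 and~2.8]{LHYZ} imply $\kappa_i>0$.
Indeed, $\frac{n-1}n|d_i|\le c_i$ always holds for exponential utility, and for
power utility it follows from their condition
$\overline p(1+\overline\theta)<1$. Consequently
\[
 \kappa_i\ge c_i\big(\underline\nu^2
 -\overline\sigma(\overline\sigma-\underline\sigma)-\lambda_0\beta_0^2\Gamma\big),
\]
which is positive by \cite[(2.13) or (2.28)]{LHYZ}. This recovers their
uniqueness assertions.

Those hypotheses do not involve $\mu_i$, and they do not imply existence in
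$Q$. For example, they hold for $\sigma_i=\alpha_i=\beta_i=0$,
$\nu_i=p_i=\theta_i=1/2$ and $\mu_i=\delta_i=C=1$, whereas the only solution of
\eqref{eq.system} is $\pi_i=4/c_i>4$. The contraction in
\cite[Appendices~A and~B]{LHYZ} need not map $Q$ into itself. The first
parameter set of \cite[Section~4.3]{LHYZ} is unaffected. There, with $C=1$,
each $\kappa_i$ is affine in $1/n$ and exceeds $0.05\ge\mu_i$ at $1/n=0$ and at
$1/n=1/2$, so Corollary~\ref{cor.cube} applies for every $n\ge2$.
\end{remark}

\section{Conclusion}\label{sec.conclusion}

The three equilibrium systems of \cite{LHYZ} express one condition: each
agent's stock return has mean zero when weighted by her marginal utility at the
horizon. Independence of increments extends this condition to dynamic trading,
and concavity turns it into optimality. The utility enters only through $\ell$,
$c_i$ and $d_i$.

We have not addressed nonconstant equilibria, nor the criteria of
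\cite[Corollaries~2.4 and~2.7]{LHYZ} based on pointwise invertibility of the
Jacobian, on which the main theorems do not depend. In view of
Remark~\ref{rem.none}, it would be of interest to determine exactly when
\eqref{eq.system} is solvable.

\appendix

\section{Proof of Corollary~\ref{cor.cube}}\label{sec.appendix}

We have $Q\subset D$, so by Theorem~\ref{thm.main} it suffices to count the
zeros of $F=(F_1,\dots,F_n)$ in $Q$. We estimate the rows of the Jacobian as in
\cite[Appendices~A and~B]{LHYZ}, but use diagonal dominance in place of a
contraction. From \eqref{eq.F},
\[
 \partial_iF_i\le-c_i(\nu_i^2+\sigma_i^2),\qquad
 \partial_jF_i=\frac{d_i}n\Big(\sigma_i\sigma_j
 +\lambda_0\beta_i\beta_j\,\ell'(\pi_j\beta_j)\,e^{w_i(\pi)}\Big)\quad(j\ne i).
\]
On $Q$ we have $0<\ell'(\pi_j\beta_j)e^{w_i(\pi)}\le\Gamma$. For exponential
utility this holds because $\ell'=1$ and
$c_i+\frac{n-1}n|d_i|\le2/\underline\delta$. For power utility,
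$c_i+\frac{n-1}n|d_i|=1-p_i+p_i\theta_i\le1$, so each of the two factors is at
most $(1-C\beta_0)^{-1}$. Hence
$\partial_iF_i+\sum_{j\ne i}|\partial_jF_i|\le-\kappa_i$ on $Q$. By the mean
value theorem, for $\pi,\pi'\in Q$,
\begin{equation}\label{eq.dominance}
 \pi_i-\pi_i'=\|\pi-\pi'\|_\infty
 \quad\Longrightarrow\quad
 F_i(\pi)-F_i(\pi')\le-\kappa_i\|\pi-\pi'\|_\infty .
\end{equation}
Any two points of $Q$, suitably ordered, satisfy the premise for some $i$. If
all $\kappa_i$ are positive, $F$ is therefore injective on $Q$ and has at most
one zero there.

Now suppose that $\mu_i\le C\kappa_i$ for all $i$, which forces $\kappa_i>0$.
Since $F_i(0)=\mu_i$, comparison with the origin in \eqref{eq.dominance} gives
$F_i\le\mu_i-C\kappa_i\le0$ on the face $\{\pi_i=C\}$, and
$F_i\ge\mu_i+C\kappa_i>0$ on the face $\{\pi_i=-C\}$. The Poincar\'e--Miranda
theorem \cite{Kulpa} states that a continuous map $Q\to\R^n$ has a zero if, for
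each $i$, its $i$-th component is nonpositive on one of these two faces and
nonnegative on the other. Thus $F$ has a zero in $Q$. \qed

\end{document}
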